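\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf A short proof of the online covariance estimation rate\\ for stochastic gradient descent under Markovian sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roy and Balasubramanian (2023) bounded the error of the online overlapping batch-means covariance estimator for Stochastic Gradient Descent (SGD) when the data follow a Markov chain controlled by the iterates. We give a short proof of their theorem. We write the error of each iterate as a martingale difference plus a telescoping term plus a small remainder, so that every batch sum is a martingale up to boundary terms. Apart from elementary inequalities, the only outside input is the textbook geometric ergodic theorem for a single Markov kernel. The resulting bound holds in Frobenius norm, has no logarithmic term and no explicit dimension factor, and covers state-dependent and state-independent sampling together. The original theorem is proved under the convention that the algorithm does not restart. We recover it under that convention, extend it to runs with restarts, and show by an example that some restriction on restarts is necessary.
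\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a strongly convex function $f$ on $\R^d$, with minimizer $\theta^*$, is accessible only through noisy gradients $\nabla F(\theta,x)$ computed from a stream of observations $x_1,x_2,\dots$. SGD estimates $\theta^*$ by the recursion
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\eta_{k+1}\nabla F(\theta_k,x_{k+1}).
\end{equation}
Under regularity conditions, the average $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$ satisfies $\sqrt n(\bar\theta_n-\theta^*)\to N(0,\Sigma)$ in distribution, both for i.i.d.\ data \citep{PJ} and for Markovian data \citep{Liang,Fort}. Confidence intervals therefore call for an estimate of $\Sigma$.

\citet{ZCW} proposed an estimate that can be updated along with the iterates. Fix integers $1=a_1<a_2<\cdots$, and call $[a_m,a_{m+1})$ the $m$th \emph{block}. For $i$ in this block put $t_i=a_m$ and $l_i=i-t_i+1$. The estimator is
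\begin{equation}\label{eq:est}
\hat\Sigma_n=\frac1{L}\sum_{i=1}^nY_iY_i^\top,\qquad\text{where}\qquad Y_i=\sum_{k=t_i}^i(\theta_k-\bar\theta_n),\qquad L=\sum_{i=1}^nl_i .
\end{equation}
For step sizes $\eta_k\asymp k^{-a}$, blocks $a_m\asymp m^\beta$ and state-dependent Markovian data, the main theorem of \citet[Theorem 2.1]{RB} is the bound
\begin{equation}\label{eq:RB}
\E\norm{\hat\Sigma_n-\Sigma}_{\rm op}\lesssim n^{-\frac a4}\sqrt{d\log n}+d\,n^{1/\beta-(1-a)}+\sqrt d\,n^{-\frac1{2\beta}}+\sqrt d\,n^{(1/\beta-(1-a))/2}.
\end{equation}
Their proof is long, and it also draws on intermediate estimates from the i.i.d.\ analyses of \citet{CLTZ} and \citet{ZCW}. This leads to our question:
\begin{quote}
Can \eqref{eq:RB} be read directly from the recursion \eqref{eq:sgd}, without solving it and without appeal to the i.i.d.\ theory?
\end{quote}
The proof of Theorem~\ref{th:main} shows that it can.

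\subsection{SGD under Markovian Sampling}\label{sec:setup}

The setting is that of \citet{RB}. For each $\theta$ in a parameter set $\Theta\subseteq\R^d$ containing $\theta^*$, let $P_\theta$ be a Markov kernel on a Euclidean space, with invariant law $\pi_\theta$, such that
\[
\nabla f(\theta)=\int\nabla F(\theta,x)\,\pi_\theta(\mathrm dx).
\]
We abbreviate $P_*=P_{\theta^*}$ and $\pi_*=\pi_{\theta^*}$. Let $\cK_0\subset\cK_1\subset\cdots$ be compact sets with union $\Theta$, and let $d_k>0$ be thresholds. Truncated SGD starts at $(\theta_0,x_0)$ with $\theta_0\in\cK_0$. Given the past, it draws $x_{k+1}\sim P_{\theta_k}(x_k,\cdot)$ and computes \eqref{eq:sgd}. Let $q$ be the number of restarts so far. If $|\theta_{k+1}-\theta_k|\ge d_k$ or $\theta_{k+1}\notin\cK_q$, the algorithm \emph{restarts at time $k+1$}, which means that $(\theta_{k+1},x_{k+1})$ is reset to the initial pair.

\medskip\noindent\textbf{A note about truncation.} For an integer $s\ge1$ let
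\[
\Omega_s=\{\text{no restart occurs after time }s\}.
\]
\citet[Section 1.1]{RB} recall that the restarts stop almost surely, and adopt the convention that they have stopped by time $1$ (in their notation, $\sigma_s=1$). Their proofs then use \eqref{eq:sgd} at every step, with the iterates in a fixed compact set. Thus \eqref{eq:RB} is a statement under the hypothesis $\PP(\Omega_1)=1$. This hypothesis cannot simply be deleted (Proposition~\ref{pr:ex}). We bound the expected error on $\Omega_s$ for every $s$, which includes their case.

\subsection{Our Contributions}

\noindent\textbf{Informal Statement.} \textit{Under the hypotheses of \citet{RB}, the bound \eqref{eq:RB} holds in Frobenius norm, with its first term and its explicit factors of $d$ removed.}

\medskip
Our main contribution is the proof, which rests on three observations.
\begin{itemize}
\item \emph{The iterates telescope.} One step of the recursion, divided by the step size, gives
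\[
\theta_k-\theta^*=\varepsilon_{k+1}+y_k-y_{k+1}+r_k,
\]
where $\varepsilon_{k+1}$ is a martingale difference, $y_k$ has order $k^{a/2}$ and $r_k$ has order at most $k^{-1/2}$. A single estimate, \eqref{eq:R}, then handles the nonlinearity, the Markov dependence and the centering at $\bar\theta_n$. It replaces the linearized process of \citet{RB}, the matrix products $\prod_k(I-\eta_k\nabla^2f(\theta^*))$, and the separate bounds for three noise components in each error term.
\item \emph{Blocks are orthogonal after conditioning.} The fluctuation of the estimator is a martingale indexed by the blocks, and its conditional bias telescopes by a Poisson equation. This replaces the expansion into fourth-order products and the comparison with auxiliary chains over windows of logarithmic length, which produced the first term of \eqref{eq:RB}.
\item \emph{One scalar recursion gives the moments.} The squared $L^4$ norm of the error obeys the usual mean-square recursion for SGD. The inequality behind this also bounds the martingale batch sums.
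\end{itemize}
No lemma of \citet{RB}, \citet{ZCW}, \citet{CLTZ} or \citet{Liang} is used in the proof.

\subsection{Prior works on inference for SGD}

Batch means for SGD were introduced by \citet{CLTZ} and made fully online by \citet{ZCW}, following \citet{Wu}. Their analysis was extended to Markovian data by \citet{RB}, to nonsmooth problems by \citet{Jiang}, and to manifolds by \citet{Guan}. The last two papers treat martingale-difference noise. Like us, \citet{Jiang} bound the error on an event defined by a stopping time. For i.i.d.\ data, \citet{SSV} study equal batch sizes, and \citet{Wei} obtain a faster rate with a different, de-biased estimator. \citet{SSMN} treat inference for linear stochastic approximation driven by a fixed Markov chain. We know of no proof of \eqref{eq:RB} for state-dependent sampling other than the original one.

The individual devices below are known, and what we add is their combination for the estimator \eqref{eq:est}. Martingale-plus-telescoping decompositions go back to \citet{Gordin}. Dividing the recursion by the step size and summing by parts is a standard way to study $\bar\theta_n$; see \citet{BM}. The Poisson decomposition of the gradient noise is classical \citep{BMP}, and the regularity and moment bounds for the chain that we reprove in Appendix~\ref{app:decomp} are of the kind established by \citet{AMP}. Our corrected iterate $z_k$ is, up to an index shift, the one used by \citet{RB}. A second Poisson equation for the conditional covariance appears in proofs of central limit theorems, for instance in \citet{Fort}. Martingale approximation of long-run variance estimators is used by \citet{Wu}, \citet{Atchade} and \citet{MNS}. Lemma~\ref{lm:smooth} is the $2$-smoothness of $L^4$ with a non-optimal constant; see \citet{Pinelis} and \citet{Rio}.

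\section{Main Results}\label{sec:main}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\norm{Z}_p=(\E|Z|^p)^{1/p}$. For a function $W\ge1$, let $L_W$ be the Banach space of measurable functions $g$ with $|g|_W=\sup_x|g(x)|/W(x)<\infty$. The first three assumptions are those of \citet{RB}.

\begin{assumption}\label{as:convex}
The function $f$ is continuously differentiable and $\mu$-strongly convex for some $\mu>0$.
\end{assumption}

\begin{assumption}\label{as:taylor}
For some positive-definite matrix $Q$ and constants $c,r>0$, we have $|\nabla f(\theta)-Q(\theta-\theta^*)|\le c|\theta-\theta^*|^2$ whenever $|\theta-\theta^*|\le r$.
\end{assumption}

\begin{assumption}\label{as:chain}
Each $P_\theta$ is irreducible and aperiodic. There are a finite function $V\ge1$ and $\alpha\ge8$ with the following property. For each compact $\cK\subset\Theta$ there are a set $\mathsf C$, an integer $j_0\ge1$, a probability measure $\nu$, and constants $\lambda\in(0,1)$ and $b_0,\kappa,\delta,c>0$ such that, for all $\theta,\theta'\in\cK$:
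\begin{enumerate}[label=(\alph*),noitemsep]
\item $P_\theta^{j_0}V^\alpha\le\lambda V^\alpha+b_0\one_{\mathsf C}$, \ $P_\theta V^\alpha\le\kappa V^\alpha$, \ and $P^{j_0}_\theta(x,\cdot)\ge\delta\nu$ for $x\in\mathsf C$;
\item $|\nabla F(\theta,\cdot)|_V\le c$ \ and \ $|\nabla F(\theta,\cdot)-\nabla F(\theta',\cdot)|_V\le c|\theta-\theta'|$;
\item $|P_\theta g-P_{\theta'}g|_{V^p}\le c|g|_{V^p}|\theta-\theta'|$ \ for $p\in\{1,\alpha\}$ and $g\in L_{V^p}$.
\end{enumerate}
\end{assumption}

The initial observation $x_0$ is fixed, or more generally satisfies $\E V^\alpha(x_0)<\infty$. The last assumption records the polynomial step sizes and blocks to which \eqref{eq:RB} refers. It covers the choice $a_m=\lfloor Cm^\beta\rfloor$ made in the original proof, and it asks less of the thresholds.

\begin{assumption}\label{as:steps}
We have $\eta_k=\eta k^{-a}$ with $\eta>0$ and $1/2<a<1$, and $d_k\to0$. Moreover $a_{m+1}-a_m\asymp m^{\beta-1}$ for some $\beta\ge1$.
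\end{assumption}

Let $u\in L_V$ solve $u-P_*u=\nabla F(\theta^*,\cdot)$. Such a solution exists and is unique up to an additive constant (Appendix~\ref{app:decomp}). As in \citet{RB}, the limiting covariance is
\[
\Sigma=Q^{-1}SQ^{-1},\qquad S=\operatorname{Cov}\big(u(\hat x_1)-P_*u(\hat x_0)\big),\qquad \hat x_0\sim\pi_*,\quad \hat x_1\sim P_*(\hat x_0,\cdot).
\]

\begin{theorem}[State-dependent Markovian Data]\label{th:main}
Under Assumptions~\ref{as:convex}--\ref{as:steps}, for every $s\ge1$ there is a constant $C_s$ such that, for all $n\ge1$,
\begin{equation}\label{eq:main}
\E\big[\,|\hat\Sigma_n-\Sigma|\,\one_{\Omega_s}\big]\le C_s\Big(n^{1/\beta-(1-a)}+n^{-\frac1{2\beta}}+n^{(1/\beta-(1-a))/2}\Big).
\end{equation}
In particular, under the convention $\PP(\Omega_1)=1$ of \citet{RB}, the bound \eqref{eq:RB} holds.
\end{theorem}

The proof is in Appendices~\ref{app:aux}--\ref{app:decomp}.

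\begin{remark}[On the constant]
The constant $C_s$ depends on $s$, on the sequences in Assumption~\ref{as:steps}, on $\E V^\alpha(x_0)$ and on $\norm{Q}_{\rm op}$. It also depends on the diameter of $\cK_s\cup\{\theta^*\}$, on the constants in Assumptions~\ref{as:convex}--\ref{as:chain} for this set, and on the mixing constants of the corresponding kernels. The dimension enters only through these quantities, which may themselves grow with $d$ in a given model.
\end{remark}

\begin{remark}[Consequences]
The choice $\beta=2/(1-a)$ gives the rate $n^{-(1-a)/4}$, which approaches $n^{-1/8}$ as $a\downarrow1/2$. If $P_\theta$ does not depend on $\theta$, Assumption~\ref{as:chain}(c) is automatic, so \eqref{eq:main} also implies Theorem 2.2 of \citet{RB}. If the number of restarts is almost surely finite (see \citealp[Theorem 2.1]{Liang}, for sufficient conditions), then $\PP(\Omega_s)\to1$. Markov's inequality then gives the rate \eqref{eq:main} in probability for the algorithm as it is actually run.
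\end{remark}

Rare late restarts can dominate the unrestricted expectation. We prove the following in Appendix~\ref{app:ex}. It plays no part in the proof of Theorem~\ref{th:main}.

\begin{proposition}\label{pr:ex}
There is an example with $d=1$, i.i.d.\ data and $\beta=2/(1-a)$ that satisfies Assumptions~\ref{as:convex}--\ref{as:steps} and the step-size conditions of \citet[Assumption 2.4]{RB}, and in which truncated SGD has $\E|\hat\Sigma_n-\Sigma|\to\infty$.
\end{proposition}

\section{Conclusion and Future Work}

The error bound for $\hat\Sigma_n$ follows from one decomposition of the iterates (Lemma~\ref{lm:decomp}) and one estimate for batch means (Lemma~\ref{lm:bm}). The second uses nothing about SGD beyond that decomposition, so it applies to any recursion that admits one. We do not claim that the rate is optimal, since we bound the interaction between the martingale and the boundary terms by the Cauchy--Schwarz inequality. It would be interesting to know whether the same decomposition carries the faster rate of \citet{Wei} over to state-dependent data.

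\appendix

\section{Auxiliary results from literature}\label{app:aux}

\begin{lemma}[{\citealp[Theorems 15.0.1 and 16.0.1]{MT}}]\label{lm:erg}
Let $P$ be an irreducible aperiodic kernel. Suppose that $PW\le\lambda'W+b_0\one_{\mathsf C}$ for a finite function $W\ge1$, a small set $\mathsf C$, and constants $\lambda'<1$ and $b_0<\infty$. Then $P$ has a unique invariant law $\pi$, we have $\pi(W)<\infty$, and there are $R<\infty$ and $\varrho<1$ such that
\[
\int W\,\mathrm d|P^j(x,\cdot)-\pi|\le R\varrho^jW(x)\qquad\text{for all $x$ and $j\ge0$}.
\]
\end{lemma}

\begin{lemma}\label{lm:smooth}
If $X,Y\in L^4$ are random vectors with $\E[Y\mid X]=0$, then $\norm{X+Y}_4^2\le\norm X_4^2+4\norm Y_4^2$. Consequently, martingale differences satisfy $\norm{\sum_k\varepsilon_k}_4^2\le4\sum_k\norm{\varepsilon_k}_4^2$.
\end{lemma}

\begin{proof}
Square $|X+Y|^2=|X|^2+2X^\top Y+|Y|^2$ and use $4|X||Y|^3\le2|X|^2|Y|^2+2|Y|^4$ to get
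\[
|X+Y|^4\le|X|^4+4|X|^2X^\top Y+8|X|^2|Y|^2+3|Y|^4 .
\]
The second term has mean zero. By Cauchy--Schwarz, the other three have total mean at most $(\norm X_4^2+4\norm Y_4^2)^2$. The last claim follows by induction.
\end{proof}

\section{Proof details for Theorem~\ref{th:main}}\label{app:main}

Fix $s$ and put $\cK=\cK_s\cup\{\theta^*\}$. The constants $C$, and those implied by $\lesssim$, do not depend on time indices, on $x$, or on $\theta,\theta'\in\cK$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $T$ be the first restart time after $s$, so that $\Omega_s=\{T=\infty\}$. Changing the process from time $T$ on does not affect \eqref{eq:main}. Instead of restarting at $T$, we therefore keep the observation $x_T$ just drawn, set $\theta_k=\theta^*$ for all $k\ge T$, and continue sampling from $P_*$. Let $\cF_k$ be the history of this process up to time $k$, and put $\Delta_k=\theta_k-\theta^*$. At most $s$ restarts precede $T$, so the following hold:
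\begin{itemize}[noitemsep]
\item $\theta_k\in\cK$ for all $k$;
\item for $k\ge s$, the law of $x_{k+1}$ given $\cF_k$ is $P_{\theta_k}(x_k,\cdot)$;
\item for $k\ge s$, on $\{T>k+1\}$, both \eqref{eq:sgd} and $|\theta_{k+1}-\theta_k|<d_k$ hold.
\end{itemize}
Lemmas~\ref{lm:decomp} and~\ref{lm:bm} below, applied to this process, give \eqref{eq:main}. The operator norm is at most the Frobenius norm and $d\ge1$, so \eqref{eq:RB} follows when $\PP(\Omega_1)=1$.
\end{proof}

\begin{lemma}[Decomposition]\label{lm:decomp}
There are random vectors $\varepsilon_{k+1},y_k,r_k$ and random matrices $U_k$, for $k\ge1$, such that
\begin{equation}\label{eq:decomp}
\Delta_k=\varepsilon_{k+1}+y_k-y_{k+1}+r_k\qquad\text{on }\Omega_s,
\end{equation}
and:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\varepsilon_{k+1}$ is $\cF_{k+1}$-measurable, $\E[\varepsilon_{k+1}\mid\cF_k]=0$, and $\norm{\varepsilon_{k+1}}_4\lesssim1$;
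\item $\norm{y_k}_2\lesssim k^{a/2}$ and $\norm{r_k}_2\lesssim k^{-1/2}$;
\item $\norm{U_k}_1\lesssim1$, and $D_k=\E[\varepsilon_{k+1}\varepsilon_{k+1}^\top-\Sigma+U_{k+1}-U_k\mid\cF_k]$ satisfies $\norm{D_k}_1\lesssim k^{-a/2}$.
\end{enumerate}
\end{lemma}

We prove Lemma~\ref{lm:decomp} in Appendix~\ref{app:decomp}.

\begin{lemma}[Batch means]\label{lm:bm}
The decomposition \eqref{eq:decomp}, with properties (i)--(iii), implies \eqref{eq:main}.
\end{lemma}

\begin{proof}
Put
\[
b=n^{1-1/\beta},\qquad\gamma=\sqrt{n^a/b}+\sqrt{b/n}.
\]
Since $1\le b\le n$, the right side of \eqref{eq:main} has order $\gamma+\gamma^2$. Let $J_1,\dots,J_M$ be the nonempty intersections of the blocks with $\{1,\dots,n\}$. By Assumption~\ref{as:steps} and Cauchy--Schwarz, for $i\le n$,
\[
M\lesssim n/b,\qquad l_i\lesssim i^{1-1/\beta}\le b,\qquad L\ge\frac12\sum_{m=1}^M(\#J_m)^2\ge\frac{n^2}{2M}\gtrsim nb .
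\]
For fixed $p\in(0,1)$ the sequence $k^{-p}$ decreases, so
\begin{equation}\label{eq:sum}
\sum_{k=t_i}^ik^{-p}\le\frac{l_i}{i}\sum_{k=1}^ik^{-p}\lesssim i^{1-1/\beta-p}\le1+bn^{-p}.
\end{equation}
Define $N_i=\sum_{k=t_i}^i\varepsilon_{k+1}$ and $\tilde\Sigma_n=L^{-1}\sum_{i=1}^nN_iN_i^\top$. Lemma~\ref{lm:smooth} gives $\norm{N_i}_4\lesssim\sqrt b$.

\medskip\noindent\textbf{Bound on $\hat\Sigma_n-\tilde\Sigma_n$.} Summing \eqref{eq:decomp} shows that $Y_i=N_i+R_i$ on $\Omega_s$, where
\[
R_i=y_{t_i}-y_{i+1}+\sum_{k=t_i}^ir_k-\frac{l_i}n\Big(y_1-y_{n+1}+\sum_{k=1}^n(\varepsilon_{k+1}+r_k)\Big).
\]
By (i) and (ii), the expression in parentheses has $L^2$ norm $O(\sqrt n)$. Hence (ii) and \eqref{eq:sum} give
\begin{equation}\label{eq:R}
\norm{R_i}_2\lesssim n^{a/2}+b/\sqrt n=\gamma\sqrt b .
\end{equation}
Therefore
\[
\E\big[|\hat\Sigma_n-\tilde\Sigma_n|\one_{\Omega_s}\big]\le\frac1L\sum_{i=1}^n\big(2\norm{N_i}_2\norm{R_i}_2+\norm{R_i}_2^2\big)\lesssim\gamma+\gamma^2 .
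\]

\noindent\textbf{Bound on $\tilde\Sigma_n-\Sigma$.} We have $L(\tilde\Sigma_n-\Sigma)=\sum_{m=1}^MX_m$, where $X_m=\sum_{i\in J_m}(N_iN_i^\top-l_i\Sigma)$. The matrix $X_m$ is $\cF_{a_{m+1}}$-measurable, and $\norm{X_m}_2\lesssim b^2$ by the triangle inequality. Let $\bar X_m=\E[X_m\mid\cF_{a_m}]$. The differences $X_m-\bar X_m$ are orthogonal in $L^2$, so
\[
\Big\lVert\sum_{m=1}^M(X_m-\bar X_m)\Big\rVert_2\lesssim\sqrt M\,b^2\lesssim nb\sqrt{b/n}.
\]
In the conditional means, the cross terms vanish by (i) and the diagonal terms telescope:
\[
\E[N_iN_i^\top-l_i\Sigma\mid\cF_{t_i}]=\E\Big[U_{t_i}-U_{i+1}+\sum_{k=t_i}^iD_k\Bigm|\cF_{t_i}\Big].
\]
By (iii) and \eqref{eq:sum}, this has $L^1$ norm $O(1+bn^{-a/2})$. Thus $\sum_m\norm{\bar X_m}_1\lesssim n(1+bn^{-a/2})$. Dividing by $L$, we obtain
\[
\E|\tilde\Sigma_n-\Sigma|\lesssim\sqrt{b/n}+b^{-1}+n^{-a/2}\lesssim\gamma,
\]
because $1\le b\le n$ and $a>1/2$ make both $b^{-1}$ and $n^{-a/2}$ at most $\sqrt{n^a/b}$.
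\end{proof}

\section{Proof of Lemma~\ref{lm:decomp}}\label{app:decomp}

Steps 1 and 2 concern the chain, Step 3 bounds the iterates, and Step 4 gives the decomposition.

\medskip\noindent\textbf{1. Moments of the data.} We claim that
\begin{equation}\label{eq:V}
\sup_k\E V^\alpha(x_k)<\infty .
\end{equation}
Put $W_\theta=\sum_{j=0}^{j_0-1}P_\theta^jV^\alpha$ and $c_1=\sum_{j=0}^{j_0-1}\kappa^j$. We have $P_\theta W_\theta=W_\theta-V^\alpha+P_\theta^{j_0}V^\alpha$. So, with $\lambda'=1-(1-\lambda)/c_1<1$, Assumption~\ref{as:chain}(a) and (c) give
\begin{equation}\label{eq:drift}
V^\alpha\le W_\theta\le c_1V^\alpha,\qquad P_\theta W_\theta\le\lambda'W_\theta+b_0\one_{\mathsf C},\qquad|W_\theta-W_{\theta'}|\lesssim|\theta-\theta'|V^\alpha .
\end{equation}
Let $\omega_k=c_1$ for $k<T$ and $\omega_k=1$ for $k\ge T$. For $k\ge s$,
\[
\omega_{k+1}W_{\theta_{k+1}}\le(1+Cd_k)\,\omega_kW_{\theta_k}.
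\]
This follows from the third bound in \eqref{eq:drift} if $k+1<T$, from the first if $k+1=T$, and is trivial if $k+1>T$. Hence $w_k=\E[\omega_kW_{\theta_k}(x_k)]$ satisfies $w_{k+1}\le(1+Cd_k)(\lambda'w_k+c_1b_0)$ for $k\ge s$. The values $w_0,\dots,w_s$ are finite, since $\E V^\alpha(x_{k+1})\le\kappa\,\E V^\alpha(x_k)+\E V^\alpha(x_0)$. As $d_k\to0$, the sequence $w_k$ is bounded, which proves \eqref{eq:V}.

\medskip\noindent\textbf{2. Poisson equations.} Let $p\in\{1,2\}$. The operators $P_\theta$ on $L_{V^p}$ have three properties.
\begin{itemize}[noitemsep]
\item They are bounded by $\kappa^{p/\alpha}$, by Jensen's inequality.
\item They are Lipschitz in $\theta$. Indeed, Assumption~\ref{as:chain}(c) says that $\int V^q\,\mathrm d|P_\theta(x,\cdot)-P_{\theta'}(x,\cdot)|\le c|\theta-\theta'|V^q(x)$ for $q\in\{1,\alpha\}$, and H\"older's inequality extends this to $q=2$.
\item For each $\theta$, $P_\theta^j\to\pi_\theta$ geometrically in operator norm. Lemma~\ref{lm:erg} and \eqref{eq:drift} give this with weight $V^\alpha$. H\"older's inequality for the measure $|P_\theta^j(x,\cdot)-\pi_\theta|$, of mass at most $2$, gives it with weight $V^p$.
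\end{itemize}
Define $A_\theta g=g-P_\theta g+\pi_*(g)$ on $L_{V^p}$. If $A_\theta g=h$, then integration against $\pi_\theta$ gives $\pi_*(g)=\pi_\theta(h)$. So $A_\theta g=h$ is equivalent to
\begin{equation}\label{eq:poisson}
g-P_\theta g=h-\pi_\theta(h),\qquad\pi_*(g)=\pi_\theta(h).
\end{equation}
By the third property, the solutions of the first equation are exactly $\sum_{j\ge0}(P_\theta^jh-\pi_\theta(h))$ plus a constant. The second equation fixes the constant. Thus $A_\theta$ has a bounded inverse. Since inversion is continuous and $\cK$ is compact, $A_\theta^{-1}$ is bounded uniformly on $\cK$. It is then Lipschitz in $\theta$, because $A_\theta^{-1}-A_{\theta'}^{-1}=A_\theta^{-1}(P_\theta-P_{\theta'})A_{\theta'}^{-1}$. Taking inner products with unit vectors shows that these operators act with the same norms on vector- and matrix-valued functions.

Now put
\[
u_\theta=A_\theta^{-1}\nabla F(\theta,\cdot),\qquad v_\theta=P_\theta u_\theta,\qquad G_\theta=P_\theta(u_\theta u_\theta^\top)-v_\theta v_\theta^\top,\qquad U=A_{\theta^*}^{-1}G_{\theta^*}.
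\]
By Assumption~\ref{as:chain}(b), $\theta\mapsto u_\theta$ and $\theta\mapsto v_\theta$ are bounded Lipschitz maps from $\cK$ to $L_V$. Hence $\theta\mapsto G_\theta$ is a bounded Lipschitz map into $L_{V^2}$, and $U\in L_{V^2}$. Since $\pi_*(G_{\theta^*})=S$, \eqref{eq:poisson} shows that the Lipschitz map $\theta\mapsto G_\theta-S+P_\theta U-U$ vanishes at $\theta^*$. Therefore
\begin{equation}\label{eq:U}
|G_\theta-S+P_\theta U-U|\lesssim|\theta-\theta^*|\,V^2 .
\end{equation}

\noindent\textbf{3. Optimization bounds.} Define
\[
e_{k+1}=\big(u_{\theta_k}(x_{k+1})-v_{\theta_k}(x_k)\big)\one_{\{k\ge s\}},\qquad z_k=\Delta_k-\eta_kv_{\theta_k}(x_k),\qquad I_k=\one_{\{T>k\}} .
\]
The $e_{k+1}$ are martingale differences. By \eqref{eq:V}, $\norm{e_{k+1}}_4\lesssim1$ and $\norm{z_k-\Delta_k}_4\lesssim\eta_k$. We claim that
\begin{equation}\label{eq:mom}
\norm{\Delta_k}_4+\norm{z_k}_4\lesssim k^{-a/2}.
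\end{equation}
Let $k\ge s$. By \eqref{eq:poisson}, $\nabla F(\theta_k,x_{k+1})=\nabla f(\theta_k)+e_{k+1}+v_{\theta_k}(x_k)-v_{\theta_k}(x_{k+1})$. So on $\{T>k+1\}$ the update \eqref{eq:sgd} reads
\begin{equation}\label{eq:z}
z_{k+1}=z_k-\eta_{k+1}\nabla f(\theta_k)-\eta_{k+1}e_{k+1}+\rho_k,
\end{equation}
where
\[
\rho_k=I_{k+1}\big[(\eta_k-\eta_{k+1})v_{\theta_k}(x_k)+\eta_{k+1}(v_{\theta_k}-v_{\theta_{k+1}})(x_{k+1})\big].
\]
On that event $|\theta_{k+1}-\theta_k|\lesssim\eta_kV(x_{k+1})$. Also $\eta_k-\eta_{k+1}\lesssim\eta_k^2$. Thus $|\rho_k|\lesssim\eta_k^2\big(V(x_k)+V^2(x_{k+1})\big)$, and \eqref{eq:V} with $\alpha\ge8$ gives $\norm{\rho_k}_4\lesssim\eta_k^2$.

Strong convexity gives $\Delta_k^\top\nabla f(\theta_k)\ge\mu|\Delta_k|^2\ge\frac\mu2|z_k|^2-\mu|z_k-\Delta_k|^2$. Since $\nabla f$ is bounded on $\cK$ and $|z_k-\Delta_k|\lesssim\eta_kV(x_k)$, expanding the square yields
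\[
|z_k-\eta_{k+1}\nabla f(\theta_k)|^2\le(1-\mu\eta_{k+1})|z_k|^2+C\eta_k^2V^2(x_k).
\]
Take $k$ so large that $\mu\eta_{k+1}\le1$. Multiply by $I_k$, take $L^2$ norms, and add the martingale difference $-\eta_{k+1}I_ke_{k+1}$ by Lemma~\ref{lm:smooth}. This gives
\[
\norm{I_k(z_k-\eta_{k+1}\nabla f(\theta_k)-\eta_{k+1}e_{k+1})}_4^2\le(1-\mu\eta_{k+1})\norm{I_kz_k}_4^2+C\eta_k^2 .
\]
The right side is bounded because $\cK$ is compact, so adding $\rho_k$ increases the squared norm by $O(\eta_k^2)$. As $I_{k+1}\le I_k$, \eqref{eq:z} gives
\[
\norm{I_{k+1}z_{k+1}}_4^2\le(1-\mu\eta_{k+1})\norm{I_kz_k}_4^2+C\eta_k^2 .
\]
Since $\eta_k/\eta_{k+1}=1+o(\eta_{k+1})$, the ratio $\phi_k=\norm{I_kz_k}_4^2/\eta_k$ satisfies, for large $k$,
\[
\phi_{k+1}\le(1-\tfrac\mu2\eta_{k+1})\phi_k+C\eta_{k+1}\le\max\{\phi_k,2C/\mu\}.
\]
So $\phi_k$ is bounded. Because $\Delta_k=I_k\Delta_k$ and $\norm{z_k-\Delta_k}_4\lesssim\eta_k$, this proves \eqref{eq:mom}.

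\medskip\noindent\textbf{4. The decomposition.} Set
\[
\varepsilon_{k+1}=-Q^{-1}e_{k+1},\qquad y_k=Q^{-1}z_k/\eta_k,\qquad U_k=Q^{-1}U(x_k)Q^{-1},
\]
and let $r_k=(\Delta_k-\varepsilon_{k+1}-y_k+y_{k+1})\one_{\Omega_s}$. Then \eqref{eq:decomp} and (i) hold, and the bounds on $y_k$ and $U_k$ follow from \eqref{eq:mom} and \eqref{eq:V}. The norms $\norm{r_k}_2$ and $\norm{D_k}_1$ are finite for each $k$, so it remains to bound them for $k\ge s$.

Dividing \eqref{eq:z} by $\eta_{k+1}$, we find that on $\Omega_s$
\[
Qr_k=\big(Q\Delta_k-\nabla f(\theta_k)\big)+\Big(\frac1{\eta_{k+1}}-\frac1{\eta_k}\Big)z_k+\frac{\rho_k}{\eta_{k+1}} .
\]
The inequality in Assumption~\ref{as:taylor} extends to all of $\cK$ with a larger constant, since its left side is bounded there. By \eqref{eq:mom} and the bound on $\rho_k$, the three terms therefore have $L^2$ norms $O(k^{-a})$, $O(k^{a/2-1})$ and $O(k^{-a})$. Each is $O(k^{-1/2})$, which completes (ii).

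Finally, $\E[e_{k+1}e_{k+1}^\top\mid\cF_k]=G_{\theta_k}(x_k)$, so $QD_kQ=(G_{\theta_k}-S+P_{\theta_k}U-U)(x_k)$. By \eqref{eq:U}, \eqref{eq:mom} and \eqref{eq:V},
\[
\norm{D_k}_1\lesssim\norm{\Delta_k}_2\norm{V^2(x_k)}_2\lesssim k^{-a/2},
\]
which completes (iii). \qed

\section{Proof of Proposition~\ref{pr:ex}}\label{app:ex}

Let $F(\theta,x)=(\theta-x)^2/2$. Let the observations be i.i.d.\ and symmetric, with $\PP(|x|>t)=t^{-9}$ for $t\ge1$. Take
\[
\theta_0=1,\qquad\cK_q=[-q-3,q+3],\qquad\eta_k=k^{-0.9},\qquad d_k=(k+1)^{-0.75},\qquad a_m=m^{20}.
\]
Assumptions~\ref{as:convex}--\ref{as:steps} hold with $V=1+|x|$, $\alpha=8$ and $\mathsf C=\R$. The additional step-size conditions of \citet{RB} hold with their parameter $\tau=1/2$. Indeed $d_k=O(\eta_k^{3/4})$, and the series $\sum\eta_k^{3/4}k^{-1/2}$, $\sum\eta_kd_k$ and $\sum(\eta_k/d_k)^8$ converge.

For a large time $j$, put $h=\lfloor j^{0.9}\rfloor$ and call $\{j+1,\dots,j+h\}$ its \emph{window}. Let $\Pi_k=\prod_{p=1}^k(1-\eta_{j+p})$, so that $\Pi_k=e^{-k/h}+o(1)$ uniformly in $k\le h$. Say that $j$ is \emph{marked} if there is a restart at $j$, there is none in its window, and $|\theta_{j+k}-\Pi_k|\le h^{-1/4}$ for $1\le k\le h$.

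A restart at $j$ occurs whenever the drawn observation is at distance at least $d_{j-1}/\eta_j=j^{0.15}$ from $\theta_{j-1}$. By symmetry this has probability at least $j^{-1.35}/2$. From $\theta_j=1$, the recursion without restarts gives
\[
\theta_{j+k}=\Pi_k\Big(1+\sum_{p=1}^k\eta_{j+p}x_{j+p}/\Pi_p\Big).
\]
By Kolmogorov's inequality, all these sums for $k\le h$ are at most $h^{-1/4}$ in absolute value with probability $1-O(h^{-1/2})$. By a union bound, all observations in the window are smaller than $j^{0.15}-2$ in absolute value with probability $1-O(j^{-0.45})$. On both events $|\theta_{j+k}|\le2$ and no restart is triggered in the window. Hence $\PP(j\text{ is marked})\ge j^{-1.35}/4$ for large $j$.

Suppose that $j$ is marked and that its window lies in one block and in $[1,n]$. Then, uniformly in $1\le k\le h$,
\[
Y_{j+k}/h=-e^{-k/h}+(\text{an affine function of }k)+o(1).
\]
The function $e^{-t}$ has positive distance from the affine functions in $L^2[0,1]$, so $\sum_{k=1}^hY_{j+k}^2\gtrsim h^3$. The windows of distinct marked times are disjoint. Only $O(n^{0.05})$ blocks meet $[1,n]$, so all but $O(n^{0.95})$ of the times $j\in[n/2,n]$ have a window of the required kind. Since $L\lesssim n^{1.95}$, we obtain for large $n$
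\[
\E\hat\Sigma_n\gtrsim\frac{n\cdot n^{-1.35}\cdot n^{2.7}}{n^{1.95}}=n^{0.4}.
\]
As $\Sigma=\E x^2$ is finite, $\E|\hat\Sigma_n-\Sigma|\to\infty$. \qed

\end{document}
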